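# Steady flows, heat currents and the Carnot limit for static potentials in anisotropic temperature fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian system whose coordinates are in contact with different heat baths can run as a machine without external modulation. We determine what such machines can achieve. The model is overdamped motion on a product of lines and circles, with constant temperatures that are not all equal, a fixed smooth bounded load, and an arbitrary smooth time-independent potential. We characterize the limits of its steady states, with density and current converging in total variation. A density, a current and a vector of heat flows form such a limit if and only if they conserve mass, conserve energy, and produce at least the entropy that friction on the current requires. As an application we find the exact efficiency–speed frontier of the overdamped two-temperature model of Feynman's ratchet, with unrestricted coupling potential. The frontier ends at the Carnot efficiency. On a torus, with fixed load, forces bounded by $F$ and no constraint on speed, the best efficiency falls short of Carnot's by $e^{-\Theta(F)}$. The Carnot value remains the supremum on tori for any given masses, provided the periods and the load may also be chosen.

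## I. Introduction

A temperature difference can turn a wheel without a clock or a controller. In Feynman's ratchet and pawl [1] and in the Brownian gyrator [2], two degrees of freedom are agitated by two baths and coupled through a fixed potential. The coupling rectifies the fluctuations. It also conducts heat from one bath to the other, whether or not anything useful is done. A basic question is how much of this loss is intrinsic and how much is a matter of design.

Our starting point is the work of Movilla Miangolarra, Taghvaei and Georgiou [3], who compare conservative and non-conservative actuation in an anisotropic temperature field. In their setting a stationary density determines the potential that holds it, and hence its current and its entropy production. They are motivated by molecular motors, which must sustain a useful flow at low cost. We therefore ask which flows a static potential can sustain, and at what cost.

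We answer this question for overdamped dynamics with a smooth bounded load and unrestricted smooth potentials. Up to an arbitrarily small error, the only constraints are conservation of mass, the first law, and the second law with the frictional cost of the current included (Theorem 1). In particular, any nonzero anisotropy lets a static potential approximate any steady flow at the dissipation of ideal non-conservative driving.

The necessity of these constraints is known. It underlies the current bounds of Dechant and Sasa [4] and of Leighton and Sivak [5]. As far as we know, earlier work in the converse direction concerns particular families of potentials, such as harmonic traps [2] and parabolic channels [6]. Zhao and Xu [7] recently showed that anharmonic potentials overcome limits on harmonic engines, but their engines are driven periodically in time.

For the ratchet the question has a long history. Feynman argued that it can reach the Carnot efficiency. Parrondo and Español [8], Sekimoto [9], and Magnasco and Stolovitzky [10] found that heat conduction through the coupling prevents this in the models they studied. Nakayama, Kawaguchi and Nakagawa [11] record the resulting consensus that the Carnot efficiency is unattainable, and compute the leak for a pawl tightly bound to a gear. The closest positive results that we know are the following two. Lee and Park [12] argue, from Arrhenius estimates and simulation, that a colliding ratchet approaches the Carnot efficiency at vanishing power when the barrier diverges and the mass ratio vanishes. A linear gyrator is reversible at stall if its load is a linear force field matched to the temperatures [13].

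We keep Feynman's constant load and show that the leak can be made negligible by the choice of potential alone. The potentials are more general than a spring and a rigid tooth, so our results do not contradict the calculations in [8]–[11].

Section II fixes the model. Section III characterizes the limits of steady states. Section IV derives the efficiency–speed frontier of the ratchet, Section V treats bounded forces, and Section VI restores inertia.

## II. Autonomous Thermodynamic Systems

The state space $\mathcal X$ is a product of $n\ge2$ factors, each a line or a circle of any length. The dynamics are
$$dX_t=\big(f(X_t)-\nabla U(X_t)\big)dt+\sqrt{2T}\,dB_t .\tag{1}$$
The *load* $f$ is a fixed smooth bounded vector field, possibly zero. The matrix $T=\mathrm{diag}(T_1,\dots,T_n)$ is constant and positive, and **the $T_i$ are not all equal**. We set $k_B=1$. Friction coefficients $\gamma_i$ have been set to one by replacing $x_i$ with $\sqrt{\gamma_i}\,x_i$. We write $|\xi|_M^2=\xi'M\xi$, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$.

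A *steady state* consists of a smooth function $U$ on $\mathcal X$ and a smooth positive probability density $\rho$, with $\nabla U,\nabla\log\rho\in L^2(\rho)$, such that
$$J=\rho v,\qquad v=f-\nabla U-T\nabla\log\rho,\qquad \nabla\cdot J=0 .$$
Then $\rho$ is the unique invariant law of (1) [14, Chs. 4–5]. On a torus every smooth $U$ has a steady state.

Let $\mathcal G_\rho$ be the closure of $\{\nabla g:g\in C_c^\infty\}$ in $L^2(\rho)$. Its elements are gradients of $H^1_{\rm loc}$ functions, by the local Poincaré inequality. It contains every smooth gradient in $L^2(\rho)$, as one sees by truncating the function and then cutting it off. In a steady state $v\perp\mathcal G_\rho$, so
$$\int J\cdot\nabla U\,dx=\int J\cdot\nabla\log\rho\,dx=0. \tag{2}$$

### A. The first law

The heat drawn per unit time from bath $i$, and the power delivered to the load, are [3], [9]
$$Q_i=\int J_i(\partial_iU-f_i)\,dx,\qquad \mathcal P(J)=-\int f\cdot J\,dx .$$
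By (2), $\sum_iQ_i=\mathcal P(J)$.

### B. The second law

The entropy production rate is $\dot S=-\sum_iQ_i/T_i$. By (2) again,
$$\dot S=\mathcal A(\rho,J):=\int\frac{|J|^2_{T^{-1}}}{\rho}\,dx .$$
For general integrable $\rho\ge0$ and $J$ we use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Then $\mathcal A$ is the supremum of $\int(2\xi\cdot J-\rho|\xi|_T^2)\,dx$ over bounded fields $\xi$. Hence it is convex, subadditive, and lower semicontinuous in $L^1$.

The two laws together read
$$\Lambda Q=(\mathcal P,\mathcal A),\qquad \Lambda Q:=\Big(\sum_iQ_i,\;-\sum_iQ_i/T_i\Big).$$
Anisotropy says exactly that $\Lambda:\mathbb R^n\to\mathbb R^2$ is onto. We fix a linear right inverse $\Lambda^+$.

## III. Control Authority of a Static Potential

**Theorem 1.** *Let $\bar\rho$ be a probability density on $\mathcal X$, let $\bar J$ be an integrable vector field, and let $\bar Q\in\mathbb R^n$. There are steady states with*
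$$\|\rho^k-\bar\rho\|_{L^1}+\|J^k-\bar J\|_{L^1}+|Q^k-\bar Q|\to0$$
*if and only if*
$$\nabla\cdot\bar J=0,\qquad \sum_i\bar Q_i=\mathcal P(\bar J),\qquad -\sum_i\frac{\bar Q_i}{T_i}\ge\mathcal A(\bar\rho,\bar J). \tag{3}$$

The proof has three parts. We construct walls of nearly arbitrary shape that cause almost no dissipation. We use them to drive flows along closed tubes. Finally we approximate every steady flow by such tubes.

### A. Insulating walls

A potential aligned with the temperature axes creates no current; see, e.g., [15]. We therefore replace a curved wall by a staircase. Its edges do cause dissipation, but they have codimension two and can be removed at small cost.

**Lemma 1.** *Let $K\subset O\subset\mathcal X$, with $K$ compact and $O$ open, and let $\varepsilon>0$. There are $\chi,V_1,\dots,V_n\in C_c^\infty(O)$ such that $0\le\chi\le1$, $\chi=1$ on $K$, each $\nabla V_i$ is parallel to $e_i$ on $\operatorname{supp}\chi$, and $V=\sum_iV_i$ satisfies*
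$$\int|2T\nabla\chi+\chi\nabla V|^2dx<\varepsilon .$$

*Proof.* Take a finite union $\Omega$ of closed cells of a fine rectangular grid, with $K\subset\operatorname{int}\Omega$ and $\Omega\subset O$. Let $E$ be the union of the $(n-2)$-dimensional grid faces in $\partial\Omega$.

Consider the function that rises linearly in $\log\operatorname{dist}(x,E)$, from $0$ at distance $b^2$ to $1$ at distance $b$. Its Dirichlet integral is $O(1/|\log b|)$. Mollifying it for small $b$ gives a smooth $\theta:\mathcal X\to[0,1]$ that vanishes near $E$, equals one on $K$, and satisfies $\int|2T\nabla\theta|^2<\varepsilon/4$.

Let $d$ be the signed distance to $\partial\Omega$, positive inside. For small $a>0$, the set $\operatorname{supp}\theta\cap\{0\le d\le a\}$ is a disjoint union of compact sets $Z_\Gamma$, one for each $(n-1)$-dimensional grid face $\Gamma\subset\partial\Omega$. If $\Gamma\perp e_i$, then $d=\pm x_i+\text{const}$ near $Z_\Gamma$. Choose cutoffs $\zeta_\Gamma\in C_c^\infty(O)$ that equal one near $Z_\Gamma$ and have disjoint supports within these neighborhoods.

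Let $g$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[a,\infty)$. The set $g\,C_c^\infty(0,a)$ is dense in $L^2(0,a)$. So we can choose $\omega$ with $\omega'\in C_c^\infty(0,a)$, $\omega(a)=0$, and $\|2g'+g\omega'\|_{L^2}$ as small as we wish. Put
$$\chi=\theta\,g(d),\qquad V_i=T_i\sum_{\Gamma\perp e_i}\zeta_\Gamma\,\omega(d).$$
On $\operatorname{supp}\chi$ the terms $\omega(d)\nabla\zeta_\Gamma$ vanish, so $\nabla V_i$ is parallel to $e_i$. On $Z_\Gamma$ with $\Gamma\perp e_i$,
$$2T\nabla\chi+\chi\nabla V=2g(d)\,T\nabla\theta+T_i\,\theta\,(2g'+g\omega')(d)\,\nabla d .$$
Elsewhere only the first term is present. The estimate follows. ∎

### B. Driving a flow along closed tubes

A *tube* consists of a weight $m>0$ and a smooth embedding
$$\Phi:(\mathbb R/\tau\mathbb Z)\times D\to\mathcal X,$$
where $D\subset\mathbb R^{n-1}$ is a closed cube. We require a time $t_*$ at which no component of $\partial_t\Phi(t_*,y)$ vanishes, for any $y\in D$.

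The tube carries the density $\rho_\circ=\Phi_\#(m\,dt\,dy)$, the velocity $w=\partial_t\Phi\circ\Phi^{-1}$, and the current $J_\circ=\rho_\circ w$. This current is divergence-free on $\mathcal X$, because each curve $\Phi(\cdot,y)$ is a closed loop. The same holds for its restriction to any measurable set of values of $y$. A *tubular flow* is a finite sum of tubes with disjoint images and total mass one.

**Proposition 1.** *Let $(\rho_\circ,J_\circ)$ be a tubular flow, and suppose that $\Lambda Q^\circ=(\mathcal P(J_\circ),\mathcal A(\rho_\circ,J_\circ))$. Then $(\rho_\circ,J_\circ,Q^\circ)$ is a limit of steady states in $L^1\times L^1\times\mathbb R^n$.*

*Proof.* **Step 1: the forces along each loop.** In each tube, let $\langle\cdot\rangle_y$ denote the time average along $\Phi(\cdot,y)$. Set
$$\pi(y)=\big(-\langle f\cdot w\rangle_y,\ \langle|w|^2_{T^{-1}}\rangle_y\big),\qquad Q(y)=Q^\circ+\Lambda^+\big(\pi(y)-\Lambda Q^\circ\big).$$
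Then $\Lambda Q(y)=\pi(y)$, and the mass-weighted mean of $Q(y)$ over all loops of all tubes is $Q^\circ$. Define
$$a_i(y)=-\frac{Q_i(y)+\langle w_i^2\rangle_y}{T_i}-\langle w_i\,\partial_i\log\rho_\circ\rangle_y .$$
Since $\langle w\cdot\nabla\log\rho_\circ\rangle_y=0$, the second component of $\Lambda Q(y)=\pi(y)$ gives $\sum_ia_i(y)=0$.

Let $\beta(t)$ be smooth, of mean one, and supported so close to $t_*$ that no $w_i$ vanishes on its support. Define smooth fields on the tube by
$$p_i=\frac{a_i(y)\beta(t)}{w_i},\qquad q=f-w-T(\nabla\log\rho_\circ+p). \tag{4}$$
They satisfy
$$p\cdot w=0,\qquad \langle w_i(q_i-f_i)\rangle_y=Q_i(y),\qquad \langle q\cdot w\rangle_y=0 . \tag{5}$$
The last identity follows by summing the middle one over $i$ and using the first component of $\Lambda Q(y)=\pi(y)$. Thus the two laws say precisely that $p$ and $q$ have no circulation around any loop.

**Step 2: thin strands.** Divide each $D$ into equal cubes $D_k$ of side comparable to a small number $r$, with centers $y_k$. Let $O_k$ be the image of $(\mathbb R/\tau\mathbb Z)\times\operatorname{int}D_k$. Let $K_k\subset O_k$ be the image obtained from the closed cube $D_k$ shrunk about its center by the factor $1-r$. The sets $O_k\setminus K_k$ have total volume $O(r)$. Constants below do not depend on $r$ or $k$.

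Suppose a smooth one-form $\alpha_0\,dt+\alpha_1\cdot dy$ has no circulation around the loop $y=y_k$. Then
$$\int_0^t\alpha_0(s,y_k)\,ds+\alpha_1(t,y_k)\cdot(y-y_k)$$
is single-valued on $O_k$, and its differential differs from the form by $O(r)$. Apply this to $p\cdot dx$ and $q\cdot dx$. By (5) we obtain functions $\psi_k,U_k$ on $O_k$ with
$$\psi_k=O(r),\qquad\nabla\psi_k=p+O(r),\qquad\nabla U_k=q+O(r). \tag{6}$$

Apply Lemma 1 to each pair $K_k\subset O_k$, with errors summing to at most $r$. Denote the cutoffs by $\chi_k$, and let $V_i$ and $V$ now denote the wall potentials summed over $k$. Choose $U^0\in C_c^\infty$ equal to $U_k$ near $\operatorname{supp}\chi_k$ for every $k$. Put
$$\hat\rho=\sum_k\rho_\circ e^{\psi_k}\chi_k^2,\qquad \hat J=\sum_kJ_\circ\mathbf 1_{K_k},\qquad \hat U=U^0+V .$$
Then $\nabla\cdot\hat J=0$, and $(\hat\rho,\hat J)$ is within $O(r)$ of $(\rho_\circ,J_\circ)$ in $L^1$. Where $\chi_k>0$, (4) and (6) give
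$$f-\nabla\hat U-T\nabla\log\hat\rho-\frac{\hat J}{\hat\rho}=w\,\mathbf 1_{O_k\setminus K_k}-\frac{2T\nabla\chi_k+\chi_k\nabla V}{\chi_k}+O(r). \tag{7}$$
The squared $L^2(\hat\rho)$ norm of (7) is therefore $O(r)$.

**Step 3: an exact steady state.** Fix a smooth positive density $\rho_*$ with $\nabla\log\rho_*\in L^2(\rho_*)$. For $\delta>0$ set
$$\rho=\hat\rho+\delta\rho_*,\qquad \xi=f-\nabla\hat U-T\nabla\log\rho-\hat J/\rho .$$
The field $\rho\xi$ is linear in the pair (density, current), and $(s,z)\mapsto|z|^2/s$ is subadditive. Hence $\nabla\log\rho\in L^2(\rho)$ and
$$\|\xi\|_\rho^2\le O(r)+\delta\,\|f-\nabla\hat U-T\nabla\log\rho_*\|^2_{\rho_*}.$$
Choose $\delta\le r$ so small that
$$\|\xi\|_\rho^2=O(r),\qquad \delta\Big(\|\nabla U^0\|^2_{\rho_*}+\sum_i\|\nabla V_i\|_{\rho_*}^2\Big)\le r. \tag{8}$$

Let $\nabla W$ be the orthogonal projection of $\xi$ onto $\mathcal G_\rho$, and put $U=\hat U+W$. The velocity associated with $(U,\rho)$ is
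$$v=\hat J/\rho+(\xi-\nabla W).$$
Since $\xi-\nabla W\perp\mathcal G_\rho$, the current $J=\rho v$ is divergence-free. This is an elliptic equation for $U$ with smooth coefficients and data, so $U$ is smooth. Moreover,
$$\|\nabla W\|_\rho=O(\sqrt r),\qquad\|v-\hat J/\rho\|_\rho=O(\sqrt r),\qquad\|v\|_\rho=O(1). \tag{9}$$
In particular $\|J-J_\circ\|_{L^1}=O(\sqrt r)$.

**Step 4: the heat flows.** Write
$$Q_i=\int J_i(\partial_iU^0-f_i)+\int J_i\,\partial_iV+\int J_i\,\partial_iW .$$
The last term is $O(\sqrt r)$ by (9). In the first, $\|\nabla U^0-f\|_\rho=O(1)$ by (6) and (8). So by (9), (6) and (5), the first term equals
$$\int\hat J_i(q_i-f_i)+O(\sqrt r)=Q_i^\circ+O(\sqrt r).$$

The middle term contains the large wall forces. Since $\int J\cdot\nabla V_i=0$, it equals $\int J\cdot(e_i\,\partial_iV-\nabla V_i)$. By Lemma 1 the bracket vanishes on $\operatorname{supp}\hat\rho$. Elsewhere $\rho=\delta\rho_*$, so (8) and (9) bound this term by $O(\sqrt r)$.

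Finally, divide $\rho$, $J$ and $Q$ by the total mass $1+O(r)$, and let $r\to0$. ∎

*Remark 1.* The field $p$ is a gradient of log-density across a strand, so it barely changes the density. The associated thermal force $-Tp$ has a component along the strand, and this component drives the flow. For scalar $T$ it would vanish.

### C. Approximation of steady flows by tubes

Approximating an invariant measure by closed curves is a classical idea; see Smirnov [16] and Mañé [17]. Here we need disjoint tubes and convergence in $L^1$. We first construct thin tubes and then inflate them until they fill the available volume.

**Proposition 2.** *Let $\bar\rho$ be a probability density, and suppose that $\nabla\cdot\bar J=0$ and $\mathcal A(\bar\rho,\bar J)\le s<\infty$. Then there are tubular flows that converge to $(\bar\rho,\bar J)$ in $L^1$ and along which $\mathcal A\to s$.*

*Proof.* It suffices to obtain $\limsup\mathcal A\le s$. Indeed, we can always add a small tube $(\rho',J')$ disjoint from the others. Changing its weight and period turns it into $(\theta^2\rho',c\,\theta J')$. This has the prescribed cost $c^2\mathcal A(\rho',J')$ and tends to zero in $L^1$ as $\theta\to0$. We then renormalize the mass.

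**Step 1: regularization.** Each of the following changes can be made arbitrarily small in $L^1$ while increasing $\mathcal A$ arbitrarily little.

- If $\bar J=0$, mix in a small multiple of a tube.
- Convolve both fields with the heat kernel.
- If $\mathcal X$ is a two-torus, add a constant vector to $\bar J$ so that the two periods of its stream function are rational.

We may thus assume that $\bar\rho>0$ and $\bar J\not\equiv0$ are real analytic. Then $\bar v=\bar J/\bar\rho$ is smooth and almost everywhere nonzero.

A smooth field $\bar v\in L^1(\bar\rho)$ with $\nabla\cdot(\bar\rho\bar v)=0$ has a flow that is defined for all times at almost every point and preserves $\bar\rho$ [18, Prop. 8.1.8]. By Poincaré's theorem, almost every orbit is recurrent.

If $n=2$, almost every orbit is in fact periodic. On the plane and the cylinder, recurrent orbits are periodic by the Poincaré–Bendixson theory. On the torus, the stream function is a smooth map into a circle. By Sard's theorem and the coarea formula, almost every point lies on a regular level set, whose components are closed orbits.

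**Step 2: flow boxes.** Near a point where $\bar v\ne0$ there are coordinates $(t,z)$ in which $\bar v=\partial_t$ and $\bar\rho\,dx=dt\,dz$. To obtain them, rectify $\bar v$, note that the density is then independent of $t$, and make it constant by changing one coordinate of $z$. A *box* is a set $[0,\ell]\times S$ in such a chart, where $S$ is a closed cube.

Fix $\varepsilon>0$. Exhausting charts by cubes, choose finitely many disjoint boxes, and in each a slightly shorter *core* $[\ell',\ell-\ell']\times S$, so that the union $\mathcal C$ of the cores satisfies
$$\int_{\mathcal X\setminus\mathcal C}(1+|\bar v|^2)\,\bar\rho\,dx<\varepsilon. \tag{10}$$
For each box fix a smooth $\zeta:[0,\ell]\to[0,1]$ that vanishes near the ends and equals one on the core. Divide $S$ into cubical *cells* of side at most $h$, to be chosen in Step 5. Call $[0,\ell]\times\text{cell}$ a *column*.

**Step 3: loops.** Consider the finite list of integrable functions consisting of $(1+|\bar v|^2)\mathbf 1_{\mathcal X\setminus\mathcal C}$ and the indicators of the columns. By Birkhoff's theorem, their vector of $\bar\rho$-integrals is the mean of their vectors of time averages. It can therefore be approximated by a convex combination of time averages along finitely many distinct recurrent orbits. Discarding a null set, we may assume that these orbits are nonconstant, miss the side walls of all columns, and are periodic if $n=2$.

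Periodic orbits are kept as they are. If an orbit is not periodic, start it outside the boxes and follow it until a late return to a small ball about the starting point. Take this ball disjoint from the boxes, and close the curve inside it in unit time. The closing segment contributes arbitrarily little to the time averages, including that of the squared speed. In this case $n\ge3$. Smoothing the corners and using general position outside the boxes then makes the loops embedded and disjoint.

A further $C^1$-small perturbation gives each loop a point outside the boxes where no velocity component vanishes.

We now have weighted loops $c(t)$ that follow $\bar v$ exactly in a neighborhood of the boxes. The mass they give each column is as close as we wish to its $\bar\rho$-mass. Their weighted average of $(1+|\dot c|^2)\mathbf 1_{\mathcal X\setminus\mathcal C}$ is less than $2\varepsilon$.

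**Step 4: thin tubes.** Each passage of a loop through a box is a line $z=z_0$. Thicken it by $y\mapsto(t,z_0+y)$, reversing one component of $y$ if needed to obtain positive orientation. Since $GL^+(n-1)$ is connected, the $y$-derivatives of these maps extend to a smooth transverse frame $N(t)$ along the whole loop. Patch the maps with $c(t)+N(t)y$ by a partition of unity in $t$.

For $y$ in a sufficiently small cube this gives disjoint tubes, to which we assign the masses of the loops. They satisfy
$$\int_{\mathcal X\setminus\mathcal C}(1+|w|^2)\,\rho_\circ\,dx<3\varepsilon. \tag{11}$$
In each box, $w=\bar v$ and $\rho_\circ\,dx=\nu(z)\,dt\,dz$. The function $\nu$ is supported in the interiors of the cells, and its integral over each cell is as close as we wish to the volume of that cell.

**Step 5: inflation.** On each closed cell, approximate $\nu$ in $L^1$ by a smooth positive $\tilde\nu$ with the same integral. Let $H$ be the Knothe–Rosenblatt map [19, Ch. 1] that sends $\tilde\nu$ to a constant density on the cell. It is a smooth diffeomorphism of the cell, with triangular Jacobian and positive diagonal. The same is true of every convex combination of $H$ and the identity.

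Inside each column, compose the tubes with
$$(t,z)\mapsto\big(t,\ z+\zeta(t)(H(z)-z)\big).$$
The result is again a tubular flow.

On the cores its velocity is still $\bar v$, and its transverse density is $H_\#\nu$. Push-forward does not increase $L^1$ distances, so $H_\#\nu$ is as close to $1$ in $L^1$ as we wish. Since $\bar v$ is bounded on $\mathcal C$, the density, the current and the cost on $\mathcal C$ can all be brought within $\varepsilon$ of those of $(\bar\rho,\bar J)$.

Outside the cores, positions and velocities change by $O(h)$, with a constant that depends only on the boxes and the functions $\zeta$. We can thus fix $h$, before Step 3, so that (11) persists with $4\varepsilon$ in place of $3\varepsilon$. Together with (10), this makes all errors $O(\varepsilon)$. ∎

### D. Proof of Theorem 1

The conditions (3) are necessary by Section II, the continuity of $\mathcal P$, and the lower semicontinuity of $\mathcal A$.

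Conversely, assume (3) and apply Proposition 2 with $s=-\sum_i\bar Q_i/T_i$. The resulting tubular flows have powers and costs $(\mathcal P^k,\mathcal A^k)\to\Lambda\bar Q$. Give them the heat vectors
$$\bar Q+\Lambda^+\big((\mathcal P^k,\mathcal A^k)-\Lambda\bar Q\big),$$
which converge to $\bar Q$. Proposition 1 and a diagonal argument complete the proof. ∎

*Remark 2.* If $T$ is scalar and $f=0$, the two laws force $J=0$. Under any nonzero anisotropy, every divergence-free current of finite cost becomes a limit of steady currents. Thus the fact that a density determines its steady current [3] does not survive perturbations that are small in total variation.

*Remark 3.* Take $f=0$ and three distinct temperatures. The kernel of $\Lambda$ is then a line of reversible heat exchanges. Theorem 1 gives absorption refrigerators that approach any prescribed cooling power together with the reversible coefficient of performance. The forces must diverge in this limit, since $Q_i^2\le T_i\dot S\,\|\partial_iU-f_i\|_\rho^2$.

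## IV. Efficiency of the Ratchet and Pawl

Let $n=2$. The wheel $x_1$ moves on a circle, the pawl $x_2$ moves on a line or a circle, and the load is $f=-\lambda e_1$ with $\lambda>0$. This is Model 4 of [11], with no restriction on the form of the coupling $U$.

Let $T_h>T_c$ be the two temperatures, and put $\eta_C=1-T_c/T_h$. The mean speed is $u=\int J_1\,dx$, and the power is $\lambda u$. When $u>0$, the two laws give the efficiency
$$\eta:=\frac{\lambda u}{Q_h}=\eta_C\,\frac{\lambda u}{\lambda u+T_c\dot S}. \tag{12}$$

**Corollary 1.** *For every load $\lambda>0$, a pair $(u,\eta)$ of positive numbers is a limit of speeds and efficiencies of steady states if and only if*
$$\eta\le\frac{\eta_C}{1+T_c\,u/(T_1\lambda)}. \tag{13}$$
*In particular, the supremum of the efficiency is $\eta_C$.*

*Proof.* Jensen's inequality gives $\dot S\ge u^2/T_1$, which is the bound of [4], [5]. With (12) it implies (13).

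Conversely, take $\bar\rho$ independent of $x_1$ and $\bar J=u\bar\rho\,e_1$, so that $\mathcal A=u^2/T_1$. For any $s\ge u^2/T_1$, apply Theorem 1 with $\Lambda\bar Q=(\lambda u,s)$. By (12), these choices cover all positive values of $\eta$ allowed by (13). ∎

*Remark 4.* With friction restored, the ratio in (13) is $T_c\gamma_1u/(T_1\lambda)$. The only unavoidable loss is the viscous drag on the uniformly turning wheel. By increasing $\lambda$ at fixed $\lambda u$, any power can be approached at an efficiency arbitrarily close to $\eta_C$.

## V. Control via a Bounded Force

The potentials of Section III are intricate, and their construction gives no useful rate. If only efficiency matters, four wells suffice. They implement the tight coupling of heat and work that is familiar from discrete models [20]; compare the discrete two-temperature ratchet of [21].

In this section $\mathcal X$ is a fixed two-torus, and $T$ and $\lambda>0$ are fixed. Let $\eta^*(F)$ be the supremum of $\eta$ over smooth potentials with $|\nabla U|\le F$ and $u>0$.

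**Theorem 2.** *There are $c,C>0$ such that, for all large $F$,*
$$e^{-CF}\le\eta_C-\eta^*(F)\le e^{-cF}.$$

*Proof.* **The lower bound.** The density solves $\nabla\cdot(T\nabla\rho+\rho(\nabla U-f))=0$. After rescaling a ball of radius $1/F$ to unit size, the coefficients are bounded uniformly in $F$. Harnack's inequality [22, Thm. 8.20] then bounds $\sup\rho/\inf\rho$ on such balls by a constant. Chaining $O(F)$ balls gives $\rho\ge e^{-CF}$.

By periodicity, the Lebesgue mean of $v_1$ is $-\lambda$. Hence $\dot S\ge ce^{-CF}$. Since $u\le(T_1\dot S)^{1/2}$, formula (12) gives
$$\eta_C-\eta\ge c\min(1,\dot S^{1/2}),$$
which proves the lower bound.

**The design.** To simplify notation, let both circles have length $4$. Other lengths are handled by a diagonal change of scale, which affects only constants. Set
$$\phi(s)=\operatorname{dist}(s,2\mathbb Z).$$
Then $\phi(x_1)+\phi(x_2)$ has four wells, joined by passes of height one. We raise two of the passes with
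$$Z(x)=b(x_1-3)\,\zeta(x_2)+b(x_1-1)\,\zeta(x_2-2).$$
Here $b$ and $\zeta$ are smooth with values in $[0,1]$. The function $b$ is supported in $(-\frac14,\frac14)$ and has $b(0)=1$. The function $\zeta$ is supported in $(-\frac34,\frac34)$ and equals one on $[-\frac12,\frac12]$. For a small $\varepsilon>0$, to be fixed below, put
$$\Psi=\phi(x_1)+\phi(x_2)+\varepsilon Z .$$

Unroll the coordinate $x_1$. Let $h$ be the mollification, at radius $\varepsilon/10$, of the function equal to $\lfloor(x_1-3)/4\rfloor$ for $|x_2|<1$ and to $\lfloor(x_1-1)/4\rfloor$ for $|x_2-2|<1$. Then $h-x_1/4$ is periodic. For large $N$, let $\phi_N$ be the mollification of $\phi$ at radius $1/N$. The potential is
$$U=N\big(T_1\phi_N(x_1)+T_2\phi_N(x_2)+\varepsilon T_1Z\big)+\kappa\,(h-x_1/4), \tag{14}$$
where $\kappa$ solves
$$\frac{\kappa-4\lambda}{T_1}-\frac{\kappa}{T_2}=A:=e^{-\varepsilon N/16}.$$
Since $T_1\ne T_2$, such a $\kappa$ exists and is bounded uniformly in $\varepsilon$ and $N$. For large $N$ we have $|\nabla U|\le C_0N$.

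Direct differentiation gives $T^{-1}(f-\nabla U)=-\nabla\Theta+\xi$, where
$$\Theta=N\big(\phi_N(x_1)+\phi_N(x_2)+\varepsilon Z\big)+\frac{\kappa}{T_2}h+\frac{\lambda-\kappa/4}{T_1}x_1,$$
$$\xi=\Big(\kappa\big(T_2^{-1}-T_1^{-1}\big)\partial_1h,\ \ \varepsilon N\big(1-T_1/T_2\big)\partial_2Z\Big).$$
Note that $\Theta(x+4e_1)=\Theta(x)-A$. Also, $\Theta=N\Psi+O(1)$ on any fixed number of periods, uniformly in $\varepsilon$ and $N$.

Where $\partial_2Z\ne0$ we have $\Psi\ge5/4$. The derivative $\partial_1h$ is supported within $\varepsilon/10$ of the segments $\{3\}\times[-1,1]$ and $\{1\}\times[1,3]$, on which $\Psi\ge1+\varepsilon$. Thus, for small $\varepsilon$ and $N\ge\varepsilon^{-2}$,
$$|\xi|\le C\varepsilon N\,\mathbf 1_{\{\Psi\ge1+\varepsilon/2\}}. \tag{15}$$

Let $\rho$ be the steady density of (14), and define
$$I=\int\rho\,|\nabla\log\rho+\nabla\Theta|_T^2\,dx,\qquad R=\int\rho\,|\xi|_T^2\,dx .$$
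We have $T^{-1}v=\xi-\nabla\Theta-\nabla\log\rho$, and $\Theta+Ax_1/4$ is periodic. Therefore
$$\sqrt{\dot S}\ge\sqrt I-\sqrt R,\qquad \dot S=\frac{Au}4+\int J\cdot\xi\,dx\le\frac{Au}{4}+\sqrt{\dot SR}. \tag{16}$$
We shall show that $I>0$ and $R\le I/9$.

**An upper bound on $R$.** The integer grid divides the torus into sixteen unit squares. After translation and reflection, each is $[0,1]^2$ with $\Psi(0)=0$ and $\frac12\le\partial_i\Psi\le\frac32$. We claim that the probability measure $\mu\propto e^{-\Theta}$ on such a square satisfies
$$\operatorname{Var}_\mu g\le CN^{-2}\int|\nabla g|^2d\mu, \tag{17}$$
with $C$ independent of $\varepsilon$ and $N$.

It suffices to prove this for the comparable weight $e^{-N\Psi}$. For that weight, integration by parts in $x_i$ gives $\|G\|\le4N^{-1}\|\partial_iG\|$ whenever $G=0$ at $x_i=0$. Apply this to $G=g\min(1,Nx_i/12)$ and sum over $i$. After absorbing a term on the left, we obtain
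$$\int g^2e^{-N\Psi}\le CN^{-2}\int|\nabla g|^2e^{-N\Psi}+2\int_{[0,12/N]^2}g^2e^{-N\Psi}.$$
On the small square the weight is comparable to a constant. Subtracting from $g$ its mean there and using the ordinary Poincaré inequality proves (17).

Apply (17) with $g^2=\rho/\mu$. The mean of $g$ is at most one, and $\mu\{\Psi\ge a\}\le CN^2e^{-Na}$. Summing over the squares gives, for every $a>0$,
$$\int_{\{\Psi\ge a\}}\rho\,dx\le CN^{-2}I+CN^2e^{-Na}. \tag{18}$$
Together with (15), this yields
$$R\le C\varepsilon^2I+CN^4e^{-N(1+\varepsilon/2)}. \tag{19}$$
Fix $\varepsilon$ so that $C\varepsilon^2\le1/18$. From now on constants may depend on $\varepsilon$.

**A lower bound on $I$.** The path
$$(0,0)\to(2,0)\to(2,2)\to(4,2)\to(4,0)$$
is a closed loop on the torus that visits all four wells and avoids the raised passes. Let $\Omega$ be its neighborhood of radius $\varepsilon/8$ in the maximum norm. Then $\Psi\le1+\varepsilon/8$ on $\Omega$, and $\Psi\ge\varepsilon/8$ outside $\Omega$. By (18), for large $N$ either $I\ge1$ or $\int_\Omega\rho\ge\frac12$.

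Consider the second case. On the unrolled set, $g=(\rho e^\Theta)^{1/2}$ satisfies $g(x+4e_1)=e^{-A/2}g(x)$. Let $\Omega_1$ and $\Omega_2$ be the parts of this set with $1<x_1<5$ and $1<x_1<9$, respectively. The Poincaré inequality on the connected Lipschitz domain $\Omega_2$ gives
$$(1-e^{-A/2})^2\int_{\Omega_1}g^2\le C\int_{\Omega_2}|\nabla g|^2\le Ce^{N(1+\varepsilon/8)}I .$$
Since $\Theta\ge-C$ on $\Omega_1$, we have $\int_{\Omega_1}g^2\ge c$. In both cases, therefore,
$$I\ge c\,e^{-N(1+\varepsilon/4)}.$$

**Conclusion.** Comparison with (19) shows that $R\le I/9$ for large $N$. The first inequality in (16) then gives $\dot S>0$ and $R\le\dot S/4$. The second gives $\dot S\le Au/2$. Hence $u>0$, and by (12),
$$\eta_C-\eta\le\frac{T_c\dot S}{\lambda u}\le\frac{T_c}{2\lambda}\,e^{-\varepsilon N/16}.$$
Taking $N=F/C_0$ completes the proof. ∎

*Remark 5.* Suppose the wheel is the hotter coordinate, so that $\kappa<0$. Along the loop above, one forward turn draws $4\lambda+|\kappa|$ from the hot bath and releases $|\kappa|$ to the cold one. The condition $A=0$ is then Feynman's balance condition. The proof shows that, for the potential (14), the other losses of the diffusion do not spoil his accounting.

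## VI. Inertial Effects

An overdamped model can conceal heat carried by kinetic energy. It is observed in [11] that this does not happen when each momentum is attached to a single bath. We include the short moment argument, so that our conclusion extends to the inertial ratchet.

Let $\mathcal X$ be a torus. Fix a smooth $U$, put $b=f-\nabla U$, and consider
$$dX_i=Y_i\,dt,\qquad m_i\,dY_i=(b_i(X)-Y_i)\,dt+\sqrt{2T_i}\,dB_i, \tag{20}$$
with masses $m_i=m\bar m_i$, where the $\bar m_i>0$ are fixed. In a stationary state the mean kinetic energies are constant. So the heat drawn from bath $i$ is $-\mathbb E[Y_ib_i(X)]$, and the power is $-\mathbb E[Y\cdot f(X)]$.

**Proposition 3.** *As $m\to0$, the stationary heat flows and power of (20) converge to those of (1).*

*Proof.* Since $b$ is bounded, variation of constants shows that stationary laws exist and satisfy $\mathbb E|Y|^k\le C_km^{-k/2}$ for $m\le1$. Let $g$ be smooth. Stationarity of $\mathbb E[Y_iY_jg(X)]$ and these bounds give
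$$\mathbb E[m_iY_iY_jg]=T_i\delta_{ij}\,\mathbb E[g]+O(\sqrt m).$$
Stationarity of $\mathbb E[m_iY_ig(X)]$ then gives
$$\mathbb E[Y_ig]=\mathbb E[b_ig]+\sum_j\mathbb E[m_iY_iY_j\partial_jg]=\mathbb E[b_ig+T_i\partial_ig]+O(\sqrt m).$$
Combine this with $\mathbb E[Y\cdot\nabla\varphi]=0$ for smooth $\varphi$. It follows that every weak limit of the laws of $X$ solves the stationary Fokker–Planck equation of (1), and so equals $\rho$. Hence $\mathbb E[Y_ig]\to\int J_ig\,dx$. Take $g=b_i$ and $g=f_i$. ∎

**Corollary 2.** *Fix any positive masses and friction coefficients for the wheel and the pawl, two unequal temperatures, and $\varepsilon>0$. There are a two-torus, a constant load on the wheel, and a smooth static potential for which the inertial ratchet delivers positive power at an efficiency above $\eta_C-\varepsilon$.*

*Proof.* By Theorem 2, choose an overdamped ratchet with positive power and efficiency above $\eta_C-\varepsilon/2$. Dilate its torus by a factor $L$, and use the potential $U(x/L)$ and the load $\lambda/L$. In the variables $x/L$ and $t/L^2$, equation (20) has the original potential and load, with masses $m_i/L^2$. Heat and power scale by the same factor. Proposition 3 gives the claim for large $L$. ∎

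## VII. Conclusions

For overdamped systems with constant anisotropic temperatures and a smooth bounded load, the conditions (3) describe all limits of steady states of static potentials. Friction on the desired current is the only dissipation that design cannot make arbitrarily small. For the ratchet with unrestricted coupling, this determines the whole efficiency–speed frontier. On a torus, bounded forces leave a gap to the Carnot efficiency that is positive but exponentially small.

Three questions remain open. Theorem 2 allows the speed to vanish, and we do not know how large the forces must be to approach (13) at a prescribed speed. We have not characterized the steady states at fixed mass and fixed geometry. Finally, Theorem 1 concerns mean flows, and it does not say which fluctuations can accompany them.
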